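# On the Optimal Rate of Convergence for Sparse Systems Solved from Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $n\times n$ matrix $A$ satisfy $\|A\|\le1$, $\|A^{-1}\|\le\kappa$ and have a known pattern whose $s\times s$ submatrices contain at most $ds$ nonzeros; full rows and columns are allowed. We give a randomized method which, from $k$ values of $Ax+b$ and no approximation to $A$, reduces the error by the factor $(K/k^{1/2})^k$ with probability at least $0.9$, where $K=O(\kappa d^{1/2}\log^6n)$. For the worst such patterns (with $d\ge3$, $\kappa\ge20$, $n\ge 2d$), a fixed reduction of the error costs $\min\{d\kappa^2,(dn)^{1/2}\}$ values, and $K$ is optimal when $d\kappa^2\le k\le c(dn)^{1/2}$, both up to logarithmic factors. For $k\le n$ the upper bound extends locally to nonlinear systems.

**1. Introduction.** Let $F(x)=0$ be a system of $n$ equations in $n$ unknowns whose Jacobian has a known sparsity pattern, and suppose that only values of $F$ can be computed. A quasi-Newton method takes the steps

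$$x_{k+1}=x_k-B_k^{-1}F(x_k),\tag{1.1}$$

and Schubert [16] showed how to update $B_k$ within the pattern. Lam [12], adapting an argument of Broyden [5], proved that for $F(x)=Ax+b$ the errors then satisfy

$$\epsilon_k\le(K/k^{1/2})^k\epsilon_0\tag{1.2}$$

with $K=\phi/(1-\phi)$, provided that $\phi=\|A^{-1}\|_F\|B_0-A\|_F<1$. For large $n$ this demands a very accurate $B_0$, and the bound gains nothing from sparsity. We ask what rate sparsity actually makes possible.

Curtis, Powell and Reid [7] and Newsam and Ramsdell [15] recover the Jacobian from differences, and Amsel et al. [1] approximate it. The cost is governed by the longest row, so that one full row raises it to order $n$. Gay [9] showed that Broyden's method solves a linear system in $2n$ steps. Dereziński, Epperly and Meyer [8] proved that, without products with $A^T$, a general system needs $n$ products even if it is perfectly conditioned; see also [10]. Chen et al. [6] avoid this obstacle by assumptions on the eigenvalues. Musco and Ramesh [14] showed that the degeneracy of the pattern governs the cost of approximating $A$, but they use $A^T$, which function values do not supply.

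We say that a pattern has *density at most $d$* if each of its $s\times s$ submatrices, for every $s$, contains at most $ds$ nonzeros. This is comparable to the degeneracy. Arrowhead patterns have density at most 3, and the patterns of planar graphs have density at most 7, whatever their degrees.

We show that if $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, a randomized method with a budget of $k$ values attains (1.2) with probability at least $0.9$, where $K=O(\kappa d^{1/2}\log^6n)$. No initial matrix and no assumption on the eigenvalues are needed. The method uses (1.1) with a fixed sparse matrix $B$. This matrix need not be close to $A$ in norm, but $I-B^{-1}A$ has a small spectral radius.

We then prove two lower bounds for all methods, randomized or not, on the worst patterns of density $d\ge3$, when $\kappa\ge20$ and $n\ge2d$. Up to logarithmic factors, no substantial progress is possible before $\min\{d\kappa^2,(dn)^{1/2}\}$ values have been used, and from $d\kappa^2$ values until a constant multiple of $(dn)^{1/2}$ the rate (1.2) with $K=\kappa d^{1/2}$ cannot be improved. Finally we extend the upper bound to nonlinear systems near a solution.

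Only evaluations are counted, and arithmetic is exact. The powers of $\log n$ have not been optimized, and we make no claim of practical efficiency.

**2. Main Results.** Let $u_j$ be the $j$th unit vector and $a_j^T$ the $j$th row of $A$. Let $S_j$ be the diagonal matrix whose $i$th diagonal element $s_{ji}$ is one if $(j,i)$ belongs to the pattern, and zero otherwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, $C$ and $c$ for positive absolute constants, and $\lambda=1+\lfloor\log_2n\rfloor$. A Gaussian vector has independent standard normal entries.

Let $\mathcal F(n,d,\kappa)$ be the class of systems $F(x)=Ax+b$ with a pattern of density at most $d$, $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. A method is given the pattern, $\kappa$, a starting point $x_0$ and a budget $k$. We denote by $\epsilon_0$ and $\epsilon_k$ the distances of $x_0$ and of the returned point from the solution $x^*$. Once $F(x_0)$ is known, a product $Ap$ costs one evaluation.

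The matrix $B$ depends on a number $\rho\ge2$ and an integer $m$. Put $\beta=1-1/(2\lambda)$ and $\rho_l=2\rho\beta^l$, so that $\rho\le\rho_l\le2\rho$ for $l\le\lambda$. The rows of $B$ are assigned in stages $l=0,\dots,\lambda-1$.

At the start of stage $l$, let $U=U_l$ be the set of unassigned rows and $R$ its complement, and put $n_i=\sum_{j\in U}s_{ji}$. Let the columns of $Q$ be an orthonormal basis for the null space of $B_R$, and put

$$T=B_R^+(B_R-A_R),\qquad Z_s=\tfrac12\rho_l^sT^sQ.$$

In stage 0 we have $Q=I$ and $T=0$. Each row $j\in U$ has the score

$$\sigma_j=\sum_in_ia_{ji}^2+\sum_{s=0}^{2\lambda^2}\beta^s\|S_jZ_s\|_F^2.\tag{2.1}$$

The stage consists of two steps.

*Step 1.* For independent Gaussian vectors $g,g'$, the quantity

$$\Big(\sum_in_i^{1/2}a_{ji}g_i'\Big)^2+\sum_{s=0}^{2\lambda^2}\beta^s\|S_jZ_sg\|^2$$

has mean $\sigma_j$. It is obtained for all $j$ at once from $2\lambda^2+1$ products. Average $200\lambda$ independent copies, and let $V$ consist of the $\lceil|U|/2\rceil$ rows with the smallest averages.

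*Step 2.* For $r=1,\dots,\lambda$, let $\Pi_r$ project onto the coordinates $i$ with $2^{r-1}\le n_i<2^r$. Take $p_{rt}=\Pi_rg_{rt}$, $t=1,\dots,m$, with new independent Gaussian vectors $g_{rt}$. For $j\in V$, the $j$th row of $B$ is $\hat a_j^T$, where

$$\hat a_j=\frac1m\sum_{r,t}(u_j^TAp_{rt})\,S_jp_{rt}.\tag{2.2}$$

After $\lambda$ stages all rows are assigned, and $B$ has the required pattern. Formula (2.2) is the diagonal estimator of Bekas, Kokiopoulou and Saad [3], applied to a general pattern as in [1]. The idea of treating rows on the null space of their predecessors comes from the methods of Brown and Brent [4].

The density enters only through the following observation. If $0\le t_i\le1$ and $\sum t_i\le|U|$, then

$$\sum_in_it_i\le d|U|.\tag{2.3}$$

Indeed, the left side is at most the sum of the $|U|$ largest $n_i$, which counts the nonzeros in a square submatrix.

We shall use the Gaussian case of Tropp's bound for adapted sequences [17].

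THEOREM 2.1. *Let $g_i$ be independent standard normal variables. Let $W_i$ be matrices with at most $\nu$ rows and columns, each determined by the information available before $g_i$ is drawn. If $\|\sum W_iW_i^T\|$ and $\|\sum W_i^TW_i\|$ never exceed the constant $\sigma^2$, then*

$$\mathbf E\Big\|\sum g_iW_i\Big\|\le C\sigma(\log2\nu)^{1/2}.$$

Let $E_V$ have the rows $(\hat a_j-a_j)^T$ for $j\in V$ and zero rows elsewhere. In the next lemma, expectations refer to Step 2 and $Z$ is fixed.

LEMMA 2.2. *Suppose that $\sum_in_ia_{ji}^2\le\omega$ for $j\in V$, where $1\le\omega\le m\le n$.*

(i) *For every complex matrix $Z$, $\mathbf E\|E_VZ\|_F^2\le4\omega\|Z\|_F^2/m$.*

(ii) *If $Z$ is real with at most $n$ columns, $\|Z\|\le1$, $\omega'\ge\omega$, and $\|S_jZ\|_F^2\le\omega'$ for $j\in V$, then $\mathbf E\|E_VZ\|\le C\lambda^2(\omega'/m)^{1/2}$.*

*Proof.* Fix $r$ and write $\Pi=\Pi_r$. The corresponding terms of (2.2) have total mean $\Pi a_j$. Since $\|\Pi a_j\|^2\le2^{1-r}\omega$,

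$$\sum_{j\in V}\|\Pi a_j\|^2s_{ji}\le2\omega\quad\text{for each coordinate } i \text{ retained by }\Pi.\tag{2.4}$$

For a real vector $z$, the variance of $(a_j^T\Pi g)(z^TS_j\Pi g)$ is at most $2\|\Pi a_j\|^2\|\Pi S_jz\|^2$. Summing over $j$, $r$ and $t$ gives (i).

For (ii), the contribution of $r$ to $mE_VZ$ has the form $\Psi(g,g)-\mathbf E\Psi(g,g)$, where $\Psi$ is bilinear and $g$ collects the vectors $g_{rt}$. If $g'$ is an independent copy of $g$, rotational invariance shows that $\Psi(g,g)-\Psi(g',g')$ has the same law as $\Psi(g,g')+\Psi(g',g)$. By Jensen's inequality, the expected norm of the contribution is at most $2\mathbf E\|\Psi(g',g)\|$.

In the $(j,q)$ element of $\Psi(g',g)$, the coefficient of $g'_{ti'}g_{ti}$ is $a_{ji'}s_{ji}Z_{iq}$, where $i,i'$ are retained by $\Pi$. Apply Theorem 2.1 first in $g$ and then in $g'$, as in [2]. This bounds $\mathbf E\|\Psi(g',g)\|$ by $C\lambda$ times the largest norm of four matrices. They are formed from the coefficients by attaching each of $(t,i)$ and $(t,i')$ to the row index $j$ or to the column index $q$. Let $z_i^T$ be the $i$th row of $Z$.

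If both are attached to $q$, the Gram matrix of the rows is $m$ times an entrywise product. One factor is a principal submatrix of $A\Pi A^T$, and the other is positive semidefinite with diagonal at most $\omega'$. By Schur's inequality its norm is at most $m\omega'$.

If both are attached to $j$, the Gram matrix of the columns is $m\sum_{i,j}\|\Pi a_j\|^2s_{ji}z_iz_i^T$. By (2.4) its norm is at most $2m\omega$.

If only $(t,i')$ is attached to $j$, the norm is that of the matrix with elements $\|\Pi a_j\|s_{ji}\|z_i\|$. By Cauchy's inequality and (2.4), its square is at most $2\omega\omega'$.

If only $(t,i)$ is attached to $j$, the nonzero part is a direct sum of submatrices of $A\otimes Z$, and the norm is at most one.

All four norms are therefore at most $(2m\omega')^{1/2}$. Dividing by $m$ and summing over $r$ gives (ii). ∎

For a matrix function $X(z)$, let $\|X\|_\rho$ be the root mean square of $\|X(z)\|_F$ on the circle $|z|=\rho$.

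LEMMA 2.3. *There is an absolute constant $C_0$ with the following property. If $F\in\mathcal F(n,d,\kappa)$ and $C_0\rho^2\kappa^2d\lambda^9\le m\le n$, the construction uses at most $2\lambda^2m$ products. With probability at least $0.9$, the matrix $M(z)=B-z(B-A)$ is nonsingular for $|z|\le\rho$, and $\|M^{-1}\|_\rho<2\kappa n^{1/2}$.*

*Proof.* The number of products is at most $600\lambda^4+\lambda^2m\le2\lambda^2m$.

Let $E_l$ agree with $B-A$ on the rows outside $U_l$ and vanish on $U_l$. Put $M_l(z)=A+(1-z)E_l$, so that $M_\lambda=M$. Let $W_l(z)$ be the space of complex vectors $w$ for which $M_l(z)w$ is supported on $U_l$. Set $\eta=1/(24\rho\kappa)$. We shall define numbers $\eta_l\ge0$ and maintain the inequality

$$\|E_lw\|\le(\eta_0+\dots+\eta_{l-1})\|w\|\le\eta\|w\|\qquad(w\in W_l(z),\ |z|\le\rho_l).\tag{2.5}$$

It is trivial for $l=0$. Suppose that it holds at the start of stage $l$.

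Since $|1-z|\le3\rho$, the vector $w'=A^{-1}M_l(z)w$ satisfies $\|w'-w\|\le\|w\|/8$ for $w\in W_l(z)$. Hence $M_l(z)$ is nonsingular, and $w\mapsto w'$ is a bijection of $W_l(z)$ onto $W_l(1)$. Composing it with the inverse of the corresponding map for $z=0$, we find that $w$ lies within $\frac27\|w\|$ of $W_l(0)$. This space is the range of $Q$, which has $|U|$ columns. Thus

$$\|w\|\le2\|Q^Tw\|\qquad(w\in W_l(z)).$$

Now $B_RT=B_R-A_R$ and $Q^TT=0$. Therefore $w\in W_l(z)$ if and only if $(I-zT)w=QQ^Tw$. It follows that $I-zT$ is nonsingular and $\|(I-zT)^{-1}Q\|\le2$ for $|z|\le\rho_l$. Cauchy's estimate gives $\|Z_s\|\le1$ for all $s$. Moreover,

$$w=2\sum_{s\ge0}(z/\rho_l)^sZ_sQ^Tw\qquad(w\in W_l(z),\ |z|\le\rho_{l+1}).\tag{2.6}$$

Apply (2.3) to the squared column norms of $A_U$ and to the squared row norms of each $Z_s$. This gives $\sum_{j\in U}\sigma_j\le3\lambda d|U|$.

Call the stage *accurate* if all the averages in Step 1 are within a factor 2 of the scores. Each sample is a positive semidefinite quadratic form in Gaussian variables. By [13, Lemma 1], an average of $p$ samples misses its mean by more than a factor 2 with probability at most $2e^{-p/16}$. Hence the probability that some stage is inaccurate is at most $2n\lambda e^{-12\lambda}<0.05$.

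In an accurate stage, every $j\in V$ has $\sigma_j\le\omega=24\lambda d$. Consequently $\|S_jZ_s\|_F^2\le\beta^{-s}\omega$ for every $s$; for $s>2\lambda^2$ this holds because $\beta^{-s}\ge n$. Define

$$\zeta_l=\frac{\|E_VM_l^{-1}\|_\rho}{\|M_l^{-1}\|_\rho},\qquad \eta_l=\zeta_l+2\sum_{s\ge0}\beta^s\|E_VZ_s\|.$$

Lemma 2.2 and $\sum\beta^{s/2}\le4\lambda$ bound the conditional mean of $\eta_l$ by $C\lambda^{7/2}(d/m)^{1/2}$. By (2.6) and $E_{l+1}=E_l+E_V$,

$$\|E_{l+1}w\|\le(\eta_0+\dots+\eta_l)\|w\|\qquad(w\in W_l(z),\ |z|\le\rho_{l+1}).\tag{2.7}$$

As $W_{l+1}(z)\subset W_l(z)$, this proves (2.5) for $l+1$, unless the sum exceeds $\eta$.

Stop the induction at the first inaccurate stage, or when the sum exceeds $\eta$, and set all remaining $\eta_l$ to zero. The mean of $\sum\eta_l$ is at most $C\lambda^{9/2}(d/m)^{1/2}$, which is less than $\eta/20$ if $C_0$ is large. By Markov's inequality, the induction is completed with probability at least $0.9$. In that case $M(z)$ is nonsingular for $|z|\le\rho$.

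It remains to bound the inverse. If $f$ is supported on $U_l$, then $w=M_{l+1}(z)^{-1}f$ belongs to $W_l(z)$, and (2.7) gives $\|w\|\le2\kappa\|f\|$. The identity

$$M_{l+1}^{-1}=M_l^{-1}-(1-z)M_{l+1}^{-1}E_VM_l^{-1}$$

therefore yields $\|M_{l+1}^{-1}\|_\rho\le(1+6\rho\kappa\zeta_l)\|M_l^{-1}\|_\rho$. The product of these factors is at most $e^{1/4}$, and $\|M_0^{-1}\|_\rho\le\kappa n^{1/2}$. ∎

We can now prove the upper bound for linear systems.

THEOREM 2.4. *Let $K=C_1\kappa d^{1/2}\lambda^6$, where $C_1$ is a sufficiently large absolute constant. For each $k\ge1$ there is a randomized method using at most $k$ evaluations such that, for every $F\in\mathcal F(n,d,\kappa)$, with probability at least $0.9$,*

$$\epsilon_k\le(K/k^{1/2})^k\epsilon_0.$$

*Proof.* If $k\le K^2$, return $x_0$. If $k>n$, determine $F$ and solve exactly. Otherwise take

$$\rho=4k^{1/2}/K,\qquad m=\lceil C_0\rho^2\kappa^2d\lambda^9\rceil.$$

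For large $C_1$ we have $2\lambda^2m\le k/\lambda$, and in particular $m\le n$. Construct $B$, and spend the remaining evaluations on $s\ge k-k/\lambda$ steps of (1.1) with this fixed matrix.

Put $T=I-B^{-1}A$ and $\Gamma=4\kappa n^{1/2}$. The Taylor coefficients of $M(z)^{-1}$ are $T^iB^{-1}$, and $T^i-T^{i+1}=T^iB^{-1}A$. Thus the conclusion of Lemma 2.3 implies

$$\|T^iB^{-1}\|\le\tfrac12\Gamma\rho^{-i},\qquad\|T^i\|\le\Gamma\rho^{-i}\qquad(i\ge0).\tag{2.8}$$

Since $\rho\le n^{1/2}\le2^{\lambda/2}$, and $\Gamma\le2^{k/2}$ for $k>K^2$, we have

$$\Gamma(2/\rho)^s\le\Gamma(\rho/2)^{k/\lambda}(2/\rho)^k\le(4/\rho)^k=(K/k^{1/2})^k.\tag{2.9}$$

The final error is $T^s(x_0-x^*)$, and the result follows. ∎

We turn to lower bounds. A method may choose its evaluation points by arbitrary measurable rules, using earlier values and random numbers. Put

$$N=\min\{d\kappa^2,(dn)^{1/2}\}.$$

THEOREM 2.5. *There is an absolute constant $c>0$ with the following property. Let $d\ge3$ be an integer, $\kappa\ge20$ and $n\ge2d$. For every method using $k\ge1$ evaluations there is an $F\in\mathcal F(n,d,\kappa)$ with $\epsilon_0>0$ for which, with probability at least $2/3$,*

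(i) $\epsilon_k\ge\epsilon_0/3$, *if $k\le cN/\log^7N$;*

(ii) $\epsilon_k\ge\big(c\min\{1,\kappa(d/k)^{1/2}\}\big)^k\epsilon_0$, *if $d\le k\le c(dn)^{1/2}$.*

*The system may be different in the two cases.*

*Proof.* We may take $x_0=0$. We shall choose $F$ at random and show that, for any deterministic method, $F$ is in the class and the error is as stated with probability at least $2/3$. Averaging then gives the theorem.

We first embed a dense system in a sparse one. Let $q\ge1$ be an integer with $2dq^2\le n$, and put $h=q(d-2)$. Let $f(y)=M(y-y^*)$ be a system of order $h$, where $M=aI+Y$ and $a\in\{0,1\}$. Divide its rows into $q$ groups of size $d-2$, with coordinate projectors $P_1,\dots,P_q$. For $\theta\ge q^{-1/2}$, consider the following equations in $y,z_1,\dots,z_q\in R^h$:

$$z_i-q^{-1/2}y=0\quad(1\le i\le q),\qquad \frac{ay-My^*}{\theta q^{1/2}}+\frac1\theta\sum_iP_iYz_i=0.\tag{2.10}$$

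Add trivial equations $x_i=0$ to reach order $n$, and divide all equations by 2.

Apart from the elements of the matrices $P_iY$, of which there are $d-2$ per column, each row has at most two nonzeros. Hence the density is at most $d$. If $\|Y\|\le\theta$ and $\|M^{-1}\|\le2$, then $\|A\|\le1$, and elimination of the $z_i$ gives $\|A^{-1}\|\le10\theta q^{1/2}$. Also $\epsilon_0=2^{1/2}\|y^*\|$ and $\epsilon_k\ge\|\hat y-y^*\|$, where $\hat y$ is the $y$-part of the returned point.

An evaluation of (2.10) can be simulated by one *round*, in which each component $f_j$ is evaluated at a point of its own, namely $q^{1/2}z_i$ for $j$ in group $i$. It therefore suffices to consider methods that make $k$ rounds. Below, $G$ is an $h\times h$ matrix of independent $N(0,\tau^2)$ entries. We use the standard fact that $\|G\|\le3\tau h^{1/2}$ with probability at least $1-e^{-h/2}$.

*Proof of* (i). Take $a=0$, $\theta=2$, and the largest $q$ with $400q\le\kappa^2$ and $2dq^2\le n$. Then $N/2400\le h\le N$, and $h$ is large if $c$ is small. Let $M=O+G$, where $O$ is an independent Haar distributed orthogonal matrix and $\tau=1/(30h^{1/2})$. Let $My^*=u_1$.

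We may assume that the points $p_{j1},\dots,p_{jk}$ used for $f_j$ are orthonormal. Round $t$ then supplies $u_j^TOp_{jt}+\xi_{jt}$, where the $\xi_{jt}$ are $N(0,\tau^2)$ variables independent of one another, of $O$ and of the past.

We disclose some additional information. Put $\mu=1+\lfloor\log_2h\rfloor$ and $\delta=c'\mu^{-7}$, where $c'$ is a small constant. Before round $t$ is answered, suppose there is a unit vector $v$, orthogonal to those already disclosed, with

$$\sum_{r\le t}\sum_j(p_{jr}^Tv)^2>\delta h.$$

Then we disclose $v$ and $Ov$, and repeat until no such vector remains. Taking traces shows that at most $k/\delta$ vectors are disclosed in this way.

After the last round we disclose further vectors, so that there are exactly $s_0=\lfloor k/\delta\rfloor+1$ orthonormal vectors $v_s$ and their span contains $\hat y$. For small $c$ we have $s_0\le h/200$. Complete them to an orthonormal basis, and put $w_s=Ov_s$ and $\alpha_s=u_1^Tw_s$. Let $t(s)$ be the number of rounds answered before $v_s$ is disclosed, with $t(s)=k$ for $s>s_0$.

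Let $\bar p_{jt}$ be the component of $p_{jt}$ orthogonal to the vectors disclosed before round $t$ is answered. The answer is then equivalent to $u_j^TO\bar p_{jt}+\xi_{jt}$. Define

$$\Xi_t=\sum_{r\le t}\sum_j\xi_{jr}u_j\bar p_{jr}^T.$$

We use the classical dyadic splitting of a triangle [11]. Classify pairs $i<i'$ in $\{0,\dots,h\}$ by their highest differing binary digit. This gives $\mu$ levels, each a union of rectangles $I\times I^+$. Within a level the intervals $I$ are disjoint, the intervals $I^+$ are disjoint, and $I^+$ immediately follows $I$. In particular, taking the strictly triangular part of a matrix of order $h$ multiplies its norm by at most $\mu$.

The number $\bar p_{jr}^Tv_s$ equals $p_{jr}^Tv_s$ if $r-1<t(s)$, and is zero otherwise. By the disclosure rule, the block of these numbers with $r-1\in I$ and $t(s)\in I^+$ has norm at most $(\delta h)^{1/2}$. Hence

$$\Big\|\sum_{j,r}\bar p_{jr}\bar p_{jr}^T\Big\|\le\mu^2\delta h.\tag{2.11}$$

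Now condition on all that is known just before $w_s$ is disclosed, where $s\le s_0$. The law of $O$ has a smooth density with respect to the invariant measure on the orthogonal matrices with the given $w_1,\dots,w_{s-1}$. This density is the Gaussian likelihood, and the gradient of its logarithm is $\tau^{-2}\Xi_{t(s)}$.

For a unit vector $e$ orthogonal to $v_1,\dots,v_s$, integrate the function $(u_1^TOv_s)(u_1^TOe)$ by parts along the rotations $O\exp(\varphi(ev_s^T-v_se^T))$. This gives

$$\mathbf E[\alpha_s^2-(u_1^TOe)^2]=\tau^{-2}\,\mathbf E\big[\alpha_s(u_1^TOe)\big((Oe)^T\Xi_{t(s)}v_s-w_s^T\Xi_{t(s)}e\big)\big].$$

Sum over an orthonormal basis of such vectors $e$. The sums inside the expectations do not depend on the basis, so that

$$(h-s)\mathbf E\alpha_s^2\le1+\tau^{-2}\,\mathbf E\sum_{i>s}\alpha_s\alpha_i\big(w_i^T\Xi_{t(s)}v_s-w_s^T\Xi_{t(s)}v_i\big).$$

Since $\sum_i\alpha_i^2=1$, summation over $s$ and triangular truncation give

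$$\frac h2\,\mathbf E\sum_{s\le s_0}\alpha_s^2\le s_0+\tau^{-2}\mu\,\mathbf E(\|\Theta_1\|+\|\Theta_2\|),\tag{2.12}$$

where $\Theta_1=\sum_{s\le s_0}\Xi_{t(s)}v_sv_s^T$ and $\Theta_2=\sum_{s\le s_0}w_sw_s^T\Xi_{t(s)}$.

Split the condition $r-1<t(s)$ dyadically once more. Let $\Xi^I$ be the contribution to $\Xi_k$ of the rounds with $r-1\in I$. One level contributes $\sum_I\Xi^IP^I$ to $\Theta_1$ and $\sum_I\tilde P^I\Xi^I$ to $\Theta_2$, where the $P^I$, and likewise the $\tilde P^I$, are mutually orthogonal projectors. These contributions are bounded by the norms of the block row and the block column, respectively, formed from the $\Xi^I$.

Both block matrices are adapted Gaussian sums in the variables $\xi_{jr}/\tau$. By (2.11), Theorem 2.1 applies to them with $\sigma^2=\tau^2\max\{k,\mu^2\delta h\}=\tau^2\mu^2\delta h$. Hence (2.12) yields

$$\mathbf E\sum_{s\le s_0}\alpha_s^2\le\frac{2s_0}h+C\mu^{7/2}\delta^{1/2}\le\frac1{40},$$

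if $c'$ is small enough.

Thus, with probability more than $2/3$, both $\sum_{s\le s_0}\alpha_s^2\le1/4$ and $\|G\|\le1/10$. The system is then in the class, $\|\hat y-O^Tu_1\|\ge3^{1/2}/2$, and $\|y^*-O^Tu_1\|\le1/9$. These inequalities give $\epsilon_k\ge\epsilon_0/3$.

*Proof of* (ii). Take $a=1$, $q=\lceil10k/(d-2)\rceil$ and $\theta=\min\{1/2,\kappa/(10q^{1/2})\}$. Then $10\le q\le31k/d$ and $h\ge10k\ge30$, and the conditions for (2.10) hold if $c$ is small. Let $Y=G$ with $\tau=\theta/(3h^{1/2})$, and let $y^*$ be an independent Gaussian vector. We bound the Fisher information of the conditional law of $y^*$, in the manner of the van Trees inequality.

We may assume that the points used for each $f_j$ are affinely independent. Let $\delta_{jt}(y)$ be the distance from $y$ to the affine hull of the first $t$ of them. Differences of the values of $f_j$ reveal the projection $\bar g_j$ of the $j$th row of $G$ onto the directions of this hull.

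Given $\bar g_j$ and $y^*=y$, the first value of $f_j$ is normal with variance $\tau^2\delta_{jt}(y)^2$. Its deviation from its mean is an affine function $\ell_j(y)$ with gradient $u_j+\bar g_j$. Adaptive choice of the points does not alter the likelihood. So the conditional density of $y^*$ after $t$ rounds is

$$\pi_t(y)=\text{const}\cdot e^{-\|y\|^2/2}\prod_j\delta_{jt}^{-1}\exp\Big(-\frac{\ell_j^2}{2\tau^2\delta_{jt}^2}\Big).$$

Let $\mathcal G_t$ be the event that $\|\bar g_j\|\le1$ for every $j$ after $t$ rounds. These events are determined by the data and decrease with $t$.

If $\delta$ is the distance from an affine subspace of codimension $\gamma\ge8$, and $\ell$ is affine, then $\Delta\log\delta=(\gamma-2)\delta^{-2}$ and

$$\Delta\frac{\ell^2}{\delta^2}=\frac{2\|\nabla\ell\|^2}{\delta^2}-\frac{8\ell\,\nabla\ell^T\nabla\delta}{\delta^3}-\frac{2(\gamma-4)\ell^2}{\delta^4}\le\frac{4\|\nabla\ell\|^2}{\delta^2}.$$

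On $\mathcal G_t$, away from the hulls, we therefore have

$$-\Delta\log\pi_t\le h+73h\theta^{-2}\sum_j\delta_{jt}^{-2}.\tag{2.13}$$

Now let $\delta$ be the distance from any affine subspace of codimension at least $h/2+2$. Let $\chi$ be smooth, with compact support away from the hulls. Hardy's inequality and integration by parts give

$$\frac{h^2}{16}\int\frac{\chi^2\pi_t}{\delta^2}\le\int\|\nabla(\chi\pi_t^{1/2})\|^2\le\int\pi_t\|\nabla\chi\|^2-\frac12\int\chi^2\pi_t\,\Delta\log\pi_t.$$

Let $\chi$ increase to one, cutting off at distance $1/r$ from the hulls and at radius $r$, with $r\to\infty$. If every $\int\pi_t\delta_{jt}^{-2}$ is finite, the term containing $\nabla\chi$ tends to zero by dominated convergence. Hence, on $\mathcal G_t$, (2.13) gives

$$h\int\pi_t\delta^{-2}\le8+584\,\theta^{-2}\sum_j\int\pi_t\delta_{jt}^{-2}.\tag{2.14}$$

This is trivially true if one of the integrals on the right is infinite.

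The hulls for round $t+1$ are determined by the first $t$ rounds. Thus $J_t=\sum_j\mathbf E[1_{\mathcal G_t}\delta_{jt}(y^*)^{-2}]$, with $J_0=0$, satisfies $J_{t+1}\le8+584\theta^{-2}J_t$. A final application of (2.14), to the point $\hat y$, yields

$$h\,\mathbf E\big[1_{\mathcal G_k}\|\hat y-y^*\|^{-2}\big]\le9(584/\theta^2)^k.$$

The event $\|G\|\le\theta$ implies $\mathcal G_k$ and puts the system in the class. By Markov's inequality, with probability more than $2/3$ this event occurs, $\|y^*\|^2\le10h$, and $\|\hat y-y^*\|^2\ge h(\theta^2/584)^k/90$. This proves (ii). ∎

COROLLARY 2.6. *Let $d,\kappa,n$ be as in Theorem* 2.5, *and let $0<\delta<1/3$. The least $k$ for which some method guarantees $\epsilon_k\le\delta\epsilon_0$ with probability at least $0.9$ on $\mathcal F(n,d,\kappa)$ satisfies*

$$cN/\log^7N\le k\le C\big(N\lambda^{12}+\log(1/\delta)\big).$$

*Proof.* The lower bound is Theorem 2.5(i). If $N=d\kappa^2$, use Theorem 2.4 with $k\ge\max\{4K^2,\log_2(1/\delta)\}$.

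Otherwise put $s=\lceil(dn)^{1/2}\rceil$. Fewer than $s$ rows have more than $s$ nonzeros. The remaining rows are determined by products with the $s$ columns of a Vandermonde matrix [15]. Their equations confine $x^*$ to an affine space of dimension less than $s$, on which $s$ further values determine $F$. ∎

For nonlinear systems we make the same smoothness assumptions as Lam [12]:

(a) $F$ is differentiable on an open convex set $D$, and $F'(x)$ conforms to a known pattern of density at most $d$.

(b) $F$ has a zero $x^*\in D$ at which $F'$ is nonsingular.

(c) $\|F'(x)-F'(x^*)\|\le L\|x-x^*\|$ for $x\in D$.

The method is that of Theorem 2.4, with each product $Ap$ replaced by $[F(x_0+tp)-F(x_0)]/t$.

THEOREM 2.7. *Let $F$ satisfy* (a), (b), (c), *and let $\|F'(x_0)\|\le1$, $\|F'(x_0)^{-1}\|\le\kappa$ and $1\le k\le n$. Suppose that $32L\kappa^2n^{3/2}\epsilon_0\le1$, and that $D$ contains the closed ball of radius $4\kappa n^{1/2}\epsilon_0$ about $x^*$. Then, for every sufficiently small $t>0$, the method uses at most $k$ evaluations and, with probability at least $0.8$,*

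$$\epsilon_k\le(K/k^{1/2})^k\epsilon_0,$$

*where $K$ is as in Theorem* 2.4.

*Proof.* We may assume that $k>K^2$. Put $A=F'(x_0)$. In Step 1, generate $Qg$ by projecting a Gaussian vector onto the null space of $B_R$. This projection and $B_R^+$ are continuous wherever $B_R$ has full row rank.

With exact products, ties in Step 1 have probability zero, since the rows of $A$ are independent and so give different quadratic forms in $g'$. Hence, almost surely on the event that the induction in Lemma 2.3 is completed, the computed $B$ tends as $t\to0$ to the matrix obtained from exact products. The conclusion of that lemma is an open condition on $B$. Thus (2.8) holds with probability at least $0.8$ for all small $t$.

Let $e_i=x_i-x^*$ for the subsequent steps of (1.1), and put $r_i=F(x_i)-Ae_i$. By (c), $\|r_i\|\le L(\epsilon_0+\|e_i\|)\|e_i\|$, and

$$e_s=T^se_0-\sum_{i<s}T^{s-1-i}B^{-1}r_i.$$

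Suppose that $\|e_i\|\le\Gamma(2/\rho)^i\epsilon_0$ for $i<s$. Then these iterates lie in $D$, and (2.8) gives

$$\|e_s\|\le\Gamma\rho^{-s}\epsilon_0\big[1+2L\Gamma^2\rho\,\epsilon_0(2^s-1)\big]\le\Gamma(2/\rho)^s\epsilon_0,$$

because $\rho\le n^{1/2}$. The bound therefore holds for all $s$, and (2.9) completes the proof. ∎

1. N. AMSEL, T. CHEN, F. D. KELES, D. HALIKIAS, C. MUSCO & C. MUSCO, "Fixed-sparsity matrix approximation from matrix-vector products," arXiv:2402.09379, 2024.

2. A. S. BANDEIRA, K. LUCCA, P. NIZIĆ-NIKOLAC & R. VAN HANDEL, "Matrix chaos inequalities and chaos of combinatorial type," arXiv:2412.18468, 2024.

3. C. BEKAS, E. KOKIOPOULOU & Y. SAAD, "An estimator for the diagonal of a matrix," *Appl. Numer. Math.*, v. 57, 2007, pp. 1214–1229.

4. R. P. BRENT, "Some efficient algorithms for solving systems of nonlinear equations," *SIAM J. Numer. Anal.*, v. 10, 1973, pp. 327–344.

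5. C. G. BROYDEN, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.

6. C. CHEN, E. N. W. EPPERLY, M. W. MAHONEY, R. A. MEYER & J. URSCHEL, "A new angle on matrix-vector complexity," arXiv:2611.31955, 2026.

7. A. R. CURTIS, M. J. D. POWELL & J. K. REID, "On the estimation of sparse Jacobian matrices," *J. Inst. Math. Appl.*, v. 13, 1974, pp. 117–119.

8. M. DEREZIŃSKI, E. N. EPPERLY & R. A. MEYER, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

9. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.

10. D. HALIKIAS, M. E. HOCHSTENBACH & A. TOWNSEND, "Transpose-free linear algebra," arXiv:2606.01335, 2026.

11. S. KWAPIEŃ & A. PEŁCZYŃSKI, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, v. 34, 1970, pp. 43–68.

12. B. LAM, "On the convergence of a quasi-Newton method for sparse nonlinear systems," *Math. Comp.*, v. 32, 1978, pp. 447–451.

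13. B. LAURENT & P. MASSART, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, v. 28, 2000, pp. 1302–1338.

14. C. MUSCO & I. RAMESH, "Nearly instance optimal sparse matrix approximation from matrix-vector products," arXiv:2606.12179, 2026.

15. G. N. NEWSAM & J. D. RAMSDELL, "Estimation of sparse Jacobian matrices," *SIAM J. Algebraic Discrete Methods*, v. 4, 1983, pp. 404–418.

16. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.

17. J. A. TROPP, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, v. 16, 2011, pp. 262–270.
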